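# Optimal Worst-Case Convergence Factors of Uzawa Waveform Relaxation for Time-Dependent Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast Uzawa waveform relaxation, with exact velocity solves and arbitrary Krylov acceleration, can converge for linear DAEs of Stokes type on long time windows. Suppose that a preconditioner of Cahouet–Chabard form puts the spectrum of the pressure Schur complement into $[1/\kappa,1]$ for every positive shift, and that the multistep formula has stability angle $\alpha$. An explicit method then converges with the factor

$$\rho(\kappa,\alpha)=\tanh^2\Big(\frac{\pi}{2\alpha}\operatorname{arccosh}\sqrt\kappa\Big),$$

uniformly in the dimension, the stepsize and the window length. No Krylov acceleration of the preconditioned Schur complement has a smaller factor on this class of problems, even with convolution coefficients. For A-stable formulae the optimum is $1-1/\kappa$, and a stationary iteration attains it. For $\alpha<\pi/2$, the stationary iteration can be made uniformly convergent if and only if $\kappa<1+2\tan^2\alpha$. For standard stable finite elements, the rate is independent of the mesh size and the viscosity.

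**AMS(MOS) Subject Classifications:** 65F10, 65F08, 65L80, 65M22, 30C35.

## 1 Introduction

A spatial discretization of the time-dependent Stokes equations

$$\partial_t\vec u-\nu\Delta\vec u+\nabla p=\vec f,\qquad \nabla\cdot\vec u=0\quad\text{in }\Omega,\qquad \vec u=0\quad\text{on }\partial\Omega, \tag{1.1}$$

produces differential-algebraic equations (DAEs)

$$M\dot x+Ax+By=f,\qquad -B^Tx=g. \tag{1.2}$$

The matrices are real, $M$ and $A$ are symmetric positive definite, and $B$ has full column rank $l$. Waveform relaxation iterates on a whole window of $L$ time levels at once.

Bai and Yang [2] and Yang [21] carried the generalized SOR method of [1] over to (1.2). For a static problem with condition number $\kappa$, that method has the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Yang states a factor of this form for the discrete-time version, DABSOR, on finite windows. Yet the iteration counts reported in [21] grow with the window length and with the order of the backward differentiation formula (BDF), and that paper closes by proposing Krylov acceleration. This raises two questions. Which factor can be guaranteed on all windows? Can acceleration restore the static factor?

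Put

$$S(s)=B^T(sM+A)^{-1}B,\qquad R(s)=R_0+sR_1,\qquad T(s)=R(s)S(s),$$

where $R_0$ and $R_1$ are symmetric positive definite. In the preconditioner of Cahouet and Chabard [4], $R_0$ is $\nu$ times the inverse pressure mass matrix and $R_1$ is the inverse pressure Laplacian. Our only hypothesis on the matrices concerns static problems.

**Assumption 1.1.** For a given $\kappa>1$ and all $\sigma>0$,
$$R(\sigma)\preceq S(\sigma)^{-1}\preceq\kappa R(\sigma).$$

Such a problem is called *admissible*. No commutativity is required. For standard finite elements, $\kappa$ is independent of the mesh size and the viscosity [14].

Space-time versions of this preconditioner were developed and tested by Danieli, Southworth and Wathen [5] and by Lohmann and Turek [11]. Henríquez, Lee and Rhebergen [9] recently proved parameter-robust GMRES bounds for one step of weighted Radau IIA and discontinuous Galerkin schemes. We know of no earlier bound for the space-time iteration that is also uniform in the number of time steps. For ODEs, Nevanlinna [16] showed that acceleration with scalar coefficients is of limited use, whereas convolution coefficients recover static rates in model cases [12, 13, 19].

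We prove that the optimal window-independent factor on the admissible class is

$$\rho(\kappa,\alpha)=\tanh^2\Big(\frac{\pi}{2\alpha}\operatorname{arccosh}\sqrt\kappa\Big), \tag{1.3}$$

where $\alpha$ is the stability angle of a multistep formula satisfying Assumption 2.1 below. Theorem 4.1 gives the upper bound, in norm and with an explicit constant. Theorem 5.2 gives the lower bound for all Krylov methods built on $T$, including those with convolution coefficients. Both theorems assume exact velocity solves. Note that

$$\rho(\kappa,\pi)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho\Big(\kappa,\frac\pi2\Big)=1-\frac1\kappa,\qquad 1-\rho(\kappa,\alpha)\sim4(4\kappa)^{-\pi/(2\alpha)}\quad(\kappa\to\infty).$$

Thus, up to logarithms, the worst-case number of iterations on long windows is of order $\kappa^{\pi/(2\alpha)}$ instead of $\kappa^{1/2}$. The exponent is $1$ for BDF(1) and BDF(2), and exceeds $5$ for BDF(6). The extremal examples are algebraic systems of the form (1.2). For acceleration with scalar coefficients, we show that the square root is also lost for (1.1) itself in a long channel.

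Section 2 describes the iteration through convolution operators. Section 3 finds the exact set filled by the spectra of $T(s)$ for complex $s$. Section 4 constructs the method and proves its convergence. Section 5 treats the relaxation parameter, optimality and windowing. Section 6 applies the results to (1.1), and Section 7 contains concluding remarks.

## 2 Discrete Convolution Operators and Waveform Relaxation

For $0<\alpha\le\pi$ we write throughout

$$\theta=\pi-\alpha,\qquad c=\sin(\alpha/2),\qquad \Sigma_\theta=\{0\}\cup\{s:|\arg s|\le\theta\}.$$

For $s\in\Sigma_\theta$ and $\lambda>0$, the real part of $e^{i(\arg s)/2}(\bar s+\lambda)$ is at least $c(|s|+\lambda)$. Hence

$$c(|s|+\lambda)\le|s+\lambda|\le|s|+\lambda,\qquad \operatorname{Re}\frac{e^{i(\arg s)/2}}{s+\lambda}\ge\frac{c}{|s|+\lambda}. \tag{2.1}$$

A multistep formula $\sum_{j=0}^m a_jz_{n+j}=\Delta t\sum_{j=0}^m b_j\dot z_{n+j}$ has the real rational symbol $\delta(\zeta)=\sum a_j\zeta^{m-j}/\sum b_j\zeta^{m-j}$.

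**Assumption 2.1.** The symbol satisfies $\delta(1)=0$ and $\delta'(1)=-1$. It has no pole in $|\zeta|\le1$ and no zero in $|\zeta|<1$. The *stability angle* $\alpha=\pi-\sup_{|\zeta|<1}|\arg\delta(\zeta)|$ is positive.

This covers BDF(1)–BDF(6). Necessarily $\alpha\le\pi/2$, and equality means A-stability.

Let $J$ be the $L\times L$ lower shift matrix, and put $D=\delta(J)/\Delta t$. After the starting values are moved to the right-hand side, the discrete form of (1.2) is

$$(D\otimes M+A)x+By=f,\qquad -B^Tx=g. \tag{2.2}$$

Here spatial matrices act on each time level. For a matrix function $G$ analytic near the spectrum of $D$, define
$$G(D)=\frac1{2\pi i}\oint(s-D)^{-1}\otimes G(s)\,ds.$$
This calculus respects products. Unmarked norms are Euclidean. The following lemma is standard; compare [10, 15].

**Lemma 2.1.** *Let $G$ be analytic near $\Sigma_\theta$, with $\|G\|\le C$ on $\Sigma_\theta$.*

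*(a) If $0<r\le1$ and $\delta(\zeta)\in\Sigma_\theta$ for $|\zeta|<r$, then $\|G(D)\|\le r^{1-L}C$.*

*(b) If $\theta=\pi/2$ and $D$ is any real matrix with $D+D^T\succeq0$, then $\|G(D)\|\le C$.*

*Proof:* In (a), $G(D)$ is a section of the block lower triangular Toeplitz operator with symbol $G(\delta(\zeta)/\Delta t)$. A similarity with $\operatorname{diag}(r^n)$ replaces $\zeta$ by $r\zeta$, and Parseval's identity gives the bound. Part (b) is von Neumann's inequality for matrix-valued functions [18], applied to the contraction $(I-D)(I+D)^{-1}$. $\square$

We also use the classical identity

$$\sup_L\|\varphi(J)\|=\sup_{|\zeta|<1}|\varphi(\zeta)| \tag{2.3}$$

for bounded analytic scalar functions $\varphi$.

Given a pressure waveform $y^{(k)}$, one *sweep* computes

$$(D\otimes M+A)x^{(k)}=f-By^{(k)},\qquad d^{(k)}=R(D)\big(B^Tx^{(k)}+g\big). \tag{2.4}$$

With $e^{(k)}=y^{(k)}-y$ and $\mathcal T=T(D)$, we have $d^{(k)}=-\mathcal Te^{(k)}$. The stationary Uzawa iteration is

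$$y^{(k+1)}=y^{(k)}+\tau d^{(k)}. \tag{2.5}$$

Choose a real $V$ such that $R_1=VV^T$ and $R_0=V\Lambda V^T$, with $\Lambda$ positive and diagonal. Pressure errors are measured by

$$\|e\|_*=\|(D+\Lambda)^{-1/2}V^{-1}e\|,$$

and the induced operator norm has the same symbol. For (1.1), this is a discrete version of the space-time $L^2$ norm of $\nabla(\partial_t-\nu\Delta_N)^{-1/2}e$, where $\Delta_N$ is the Neumann Laplacian. Section 6 converts it into the usual norms.

**Remark 2.1.** Setting $R_1=0$ and $R_0=Q^{-1}$ in (2.5) gives DABSOR with $\omega=1$. The term $sR_1$ is needed. For fixed $A$ and $B$, no choice of the DABSOR parameters $\omega,\tau>0$ and $Q$ gives a window-independent factor $\varrho<1$ for all $\Delta t$.

Indeed, the DABSOR symbol $\mathbf K(s)$ of [21] would have spectral radius at most $\varrho$ at $s=0$ and at $s=\delta(0)/\Delta t$. For each eigenvalue $\gamma$ of $Q^{-1}S(0)$, the roots of $z^2+(\tau\omega\gamma+\omega-2)z+1-\omega$ are eigenvalues of $\mathbf K(0)$. Hence $|1-\omega|\le\varrho^2$ and $\tau\omega\gamma\le4$, so $\omega^{-1}$ and $\tau Q^{-1}$ stay bounded. Then $\mathbf K(\delta(0)/\Delta t)\to\operatorname{diag}(0,I)$ as $\Delta t\to0$, a contradiction.

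## 3 Spectral Properties of the Preconditioned Schur Complement

In this section $\alpha\in(0,\pi]$ is arbitrary. In the variables $M^{1/2}x$ and $V^{-1}y$ we have $M=I$ and $R(s)=s+\Lambda$, and we use these variables in all upper bounds. Put $\widetilde T=R^{1/2}SR^{1/2}$. For every polynomial $p$,

$$\|p(\mathcal T)\|_*=\|p(\widetilde T(D))\|. \tag{3.1}$$

Define

$$W_\alpha=\{z\in\mathbb C:\ |z|-|1-z|\cos\alpha\le1\}.$$

If $q=(s-1)/(s+1)$, then $1-|q|^2=|1-q^2|\cos(\arg s)$. Therefore

$$W_\alpha=\Big\{\Big(\frac{s-1}{s+1}\Big)^2:\ s\in\Sigma_\theta\Big\}. \tag{3.2}$$

This set is compact and contains no real number larger than $1$. By the triangle inequality, it is star-shaped with respect to $1$.

The next lemma carries Assumption 1.1 from the positive axis into the complex plane. Its proof uses the classical fact that divided differences of operator convex functions are Pick functions [3, Ch. V]. It combines this with a square root and a Schwarz lemma on a slit plane, a device familiar from one-dimensional dynamics [6].

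**Lemma 3.1.** *For an admissible problem, $0\ne v\in\mathbb C^l$ and $s\in\Sigma_\theta$,*

$$\psi:=\frac1{\kappa-1}\Big(\kappa-\frac{v^*S(s)^{-1}v}{v^*R(s)v}\Big)\in W_\alpha.$$

*Proof:* Choose orthogonal velocity coordinates in which $B=\binom{B_1}{0}$ with $B_1$ invertible. Block elimination gives

$$S(s)^{-1}=B_1^{-1}\big(s+A_{11}-A_{12}(s+A_{22})^{-1}A_{12}^T\big)B_1^{-T}.$$

Thus $v^*S(s)^{-1}v$ is a real affine function of $s$ minus a nonnegative combination of terms $1/(s+\lambda_j)$ with $\lambda_j>0$. Also $v^*R(s)v=\|v\|^2(s+b)$ for some $b>0$. In the variable $\xi=(s-b)/(s+b)$ we obtain

$$\psi(\xi)=\psi_0+\psi_1\xi+\sum_j\gamma_j\frac{(1-\xi)^2}{1-u_j\xi},\qquad \gamma_j\ge0,\quad u_j=\frac{\lambda_j-b}{\lambda_j+b}\in(-1,1),$$

with real $\psi_0,\psi_1$. Assumption 1.1 gives $0\le\psi\le1$ on $[-1,1]$. Since $[0,1]\subset W_\alpha$, we may suppose that $\psi$ is not constant and, by conjugation, that $\operatorname{Im}s>0$.

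For every $\xi_0\in[-1,1]$ we have $\psi(\xi)-\psi(\xi_0)=(\xi-\xi_0)h(\xi)$, where

$$h(\xi)=\psi'(\xi_0)+\sum_j\gamma_j\frac{(1-u_j)^2}{(1-u_j\xi_0)^2}\cdot\frac{\xi-\xi_0}{1-u_j\xi}.$$

This shows that $\psi$ is convex on $[-1,1]$, so $\psi<1$ on $(-1,1)$. Moreover,

$$\operatorname{Im}\frac{\xi-\xi_0}{1-u_j\xi}=\frac{(1-u_j\xi_0)\operatorname{Im}\xi}{|1-u_j\xi|^2}.$$

So $h$ is either a nonzero real constant or maps the upper half-plane into itself.

Let $\xi_0$ minimize $\psi$ on $[-1,1]$, and put $m_0=\psi(\xi_0)\in[0,1)$. For $\operatorname{Im}\xi>0$ define, with principal roots,

$$q=\frac{(\xi-\xi_0)^{1/2}h(\xi)^{1/2}}{(1-m_0)^{1/2}},\qquad\text{so that}\qquad \psi=m_0+(1-m_0)q^2.$$

Then $0<\arg q<\pi$. Hence $\Phi=(1+q)/(1-q)$, as a function of $s$, maps the upper half-plane into itself.

Consider the bounded harmonic function $\arg\Phi(s)-\arg s$. As $s$ tends to a positive number, $q^2$ tends to a point of $[0,1)$, so this function tends to $0$. As $s$ tends to a negative number, its upper limit is at most $0$. The maximum principle, with the exceptional boundary points $0$ and $\infty$, gives $0<\arg\Phi(s)\le\arg s$.

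For $s\in\Sigma_\theta$ it follows from (3.2) that $q^2\in W_\alpha$. Since $W_\alpha$ is star-shaped with respect to $1$, it also contains $\psi$. $\square$

Now put

$$F(s)=\frac{(s+1)^2}{s^2+(4\kappa-2)s+1},\qquad E_\alpha=F(\Sigma_\theta)=\Big\{\frac1{\kappa-(\kappa-1)z}:z\in W_\alpha\Big\}.$$

For example, $E_\pi=[1/\kappa,1]$, and $E_{\pi/2}$ is the disc with diameter $[1/(2\kappa-1),1]$.

**Theorem 3.1.** *The union of the spectra of $T(s)$, over all admissible problems and all $s\in\Sigma_\theta$, is $E_\alpha$. Moreover, if $s\in\Sigma_\theta$, $z\notin W_\alpha$ and $\mu=\kappa-(\kappa-1)z$, then*

$$\|(I-\mu\widetilde T(s))^{-1}\|\le\frac{\kappa}{c^{5/2}(\kappa-1)\operatorname{dist}(z,W_\alpha)}. \tag{3.3}$$

*Proof:* Write $N=R(|s|)$, $R=R(s)$ and $X=S(s)^{-1}$. By Lemma 3.1 and (2.1),

$$|v^*(X-\mu R)v|=(\kappa-1)\,|z-\psi|\,|v^*Rv|\ge c(\kappa-1)\operatorname{dist}(z,W_\alpha)\,v^*Nv.$$

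By the spectral decomposition of $A$, (2.1) and Assumption 1.1,

$$|v^*S(s)v|\ge c\,v^*S(|s|)v\ge\frac c\kappa\,v^*N^{-1}v.$$

These two inequalities give

$$\|N^{1/2}(X-\mu R)^{-1}N^{1/2}\|\le\frac1{c(\kappa-1)\operatorname{dist}(z,W_\alpha)},\qquad \|N^{-1/2}XN^{-1/2}\|\le\frac\kappa c.$$

Also $\|R^{-1/2}N^{1/2}\|\le c^{-1/2}$ and $\|N^{-1/2}R^{1/2}\|\le1$. Since

$$(I-\mu\widetilde T)^{-1}=R^{-1/2}X(X-\mu R)^{-1}R^{1/2},$$

we obtain (3.3). As $T(s)$ is invertible, its spectrum lies in $E_\alpha$.

Conversely, for $\lambda,b>0$ consider the problem

$$M=I,\quad A=\lambda\begin{pmatrix}4\kappa-3&2\sqrt{\kappa-1}\\2\sqrt{\kappa-1}&1\end{pmatrix},\quad B=\binom b0,\quad R(s)=\frac{s+\lambda}{b^2}. \tag{3.4}$$

Here $\det A=\lambda^2$, and a direct calculation gives $T(s)=F(s/\lambda)$. So the problem is admissible, and $T(s)$ takes every value in $E_\alpha$. $\square$

In (3.4) both parts of the preconditioner are exact: $R_0=(B^TA^{-1}B)^{-1}$ and $R_1=(B^TB)^{-1}$.

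## 4 The Accelerated Method and Its Convergence Analysis

The iteration is obtained from a conformal map, as in the Euler methods of Niethammer and Varga [17]. For $0<\alpha\le\pi$, put $\beta=2\alpha/\pi$ and $\rho=\rho(\kappa,\alpha)$, and define

$$\chi(w)=\tanh^2\big(\beta\operatorname{artanh}\sqrt w\big),\qquad \mu(w)=\kappa-\frac{\kappa-1}{\chi(w)},\qquad |w|<1.$$

The odd function $u(v)=\tanh(\beta\operatorname{artanh}v)$ satisfies $\frac{1+u}{1-u}=\big(\frac{1+v}{1-v}\big)^\beta$. It therefore maps the unit disc conformally onto $\{u:|\arg\frac{1+u}{1-u}|<\alpha\}$. Replacing $u$ by $1/u$ changes the sign of $\frac{1+u}{1-u}$. By (3.2), $1/\chi$ thus maps the unit disc conformally onto $\widehat{\mathbb C}\setminus W_\alpha$, and $1/\mu$ maps it conformally onto $\widehat{\mathbb C}\setminus E_\alpha$. Furthermore,

$$\chi(0)=0,\qquad \chi'(0)=\beta^2,\qquad \chi(\rho)=\frac{\kappa-1}{\kappa},\qquad \mu(\rho)=0.$$

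Define real numbers $\tau_j$ by

$$\tau(t)=\sum_{j\ge0}\tau_jt^j=\frac{t-1}{t}\,\mu(w(t)),\qquad w(t)=\frac{\rho(1-t)}{1-\rho^2t}. \tag{4.1}$$

The singularities at $t=0$ and $t=1$ are removable, so $\tau(t)$ is analytic for $|t|<1/\rho$.

**Method 4.1** (Accelerated Uzawa waveform relaxation). Choose $y^{(0)}$. For $k=0,1,\dots$, perform the sweep (2.4) and set

$$y^{(k+1)}=y^{(k)}+\sum_{j=0}^k\tau_j\,d^{(k-j)}.$$

For $\alpha=\pi/2$ we have $\chi(w)=w$ and $\tau(t)=2-1/\kappa$. The method is then the stationary iteration (2.5) with $\tau=2-1/\kappa$. For $\alpha=\pi$ we have $\tau(t)=(1+\rho)^2/(1-\rho^2t)$, which gives the classical second-order Richardson method. In general the update uses all earlier residuals.

**Theorem 4.1.** *Let the problem be admissible. Suppose that either*

*(a) $D$ comes from a formula satisfying Assumption 2.1 with angle $\alpha$, or*

*(b) $D$ is any real matrix with $D+D^T\succeq0$, and $\alpha=\pi/2$.*

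*Then, for all $k$, all stepsizes and all window lengths, Method 4.1 satisfies*

$$\|e^{(k)}\|_*\le C(\kappa,\alpha)\,(k+2)^2\rho^k\,\|e^{(0)}\|_*,\qquad C(\kappa,\alpha)=\frac{30}{c^{5/2}(1-\rho)^2}.$$

*Proof:* We have $e^{(k)}=p_k(\mathcal T)e^{(0)}$, where $p_k$ has degree at most $k$ and $p_k(0)=1$. The recurrence gives

$$G(t):=\sum_{k\ge0}p_k(\widetilde T(s))\,t^k=\big(1-t+t\tau(t)\widetilde T(s)\big)^{-1}=\frac{\big(I-\mu(w(t))\widetilde T(s)\big)^{-1}}{1-t}.$$

Let $s\in\Sigma_\theta$. By Theorem 3.1, and because $\tau(1)\neq0$, the function $G$ is analytic for $|t|<1/\rho$.

Koebe's growth theorem [7] states that a univalent $\varphi$ on the unit disc with $\varphi(0)=0$ satisfies

$$\frac{|\varphi'(0)w|}{(1+|w|)^2}\le|\varphi(w)|\le\frac{|\varphi'(0)w|}{(1-|w|)^2}.$$

Apply the upper bound to $\chi/(1-z\chi)$ for each $z\in W_\alpha$, and the lower bound to $\chi$ at $w=\rho$. This yields

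$$\frac1{\operatorname{dist}(1/\chi(w),W_\alpha)}\le\frac{\beta^2|w|}{(1-|w|)^2},\qquad \frac{\kappa\beta^2\rho}{\kappa-1}\le4.$$

Put $\eta=\rho|t|$ and $w=w(t)$. Then

$$\frac{|w|}{|1-t|}=\frac{\rho}{|1-\rho^2t|},\qquad 2(1-|w|)\ge1-|w|^2=\frac{(1-\rho^2)(1-\eta^2)}{|1-\rho^2t|^2}.$$

Insert these relations into (3.3), and use $|1-\rho^2t|^3\le(1+\rho)^2(1+\eta)^2$. We obtain

$$\|G(t)\|\le\frac{16}{c^{5/2}(1-\rho)^2(1-\eta)^2}.$$

For $k\ge1$, apply Cauchy's estimate on the circle $\eta=k/(k+2)$. Since $\eta^{-k}\le e^2$ and $4e^2<30$,

$$\sup_{s\in\Sigma_\theta}\|p_k(\widetilde T(s))\|\le C(\kappa,\alpha)(k+2)^2\rho^k. \tag{4.2}$$

This holds for every $\alpha\in(0,\pi]$, and it is trivial for $k=0$. The theorem follows from (3.1) and Lemma 2.1. $\square$

**Remark 4.1.** Case (b) includes the implicit Euler method and discontinuous Galerkin time stepping of any degree on arbitrary time grids. One writes the discrete time derivative in an $L^2$-orthonormal basis of the piecewise polynomials in time.

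## 5 Optimality of the Method

In this section the formula satisfies Assumption 2.1 with angle $\alpha$.

### 5.1 Convergence Domain of the Relaxation Parameter

Call (2.5) *uniformly convergent* if there are $C$ and $\varrho<1$ such that $\|(I-\tau\mathcal T)^k\|_*\le C\varrho^k$ for all $k$, $L$, $\Delta t$ and all admissible problems.

**Theorem 5.1.** *Let $\tau>0$.*

*(a) If $\alpha=\pi/2$, then (2.5) is uniformly convergent if and only if $\tau<2$.*

*(b) If $\alpha<\pi/2$, then (2.5) is uniformly convergent for some $\tau$ if and only if $\kappa<1+2\tan^2\alpha$.*

*Proof:* We first show that uniform convergence is equivalent to

$$\max_{z\in E_\alpha}|1-\tau z|<1. \tag{5.1}$$

If (5.1) holds, integrate the resolvent over a circle $|1-\tau z|=\varrho<1$ that encloses $E_\alpha$, and use (3.3) and Lemma 2.1. Conversely, (2.3) shows that for the problem (3.4)

$$\sup_L\|(I-\tau\mathcal T)^k\|_*=\sup_{|\zeta|<1}\Big|1-\tau F\Big(\frac{\delta(\zeta)}{\lambda\Delta t}\Big)\Big|^k.$$

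As $\zeta$ and $\lambda$ vary, the arguments of $F$ are dense in $\Sigma_\theta$. So (5.1) is necessary.

Part (a) follows from the description of the disc $E_{\pi/2}$.

For (b), some $\tau$ satisfies (5.1) exactly when $E_\alpha$ lies in the open right half-plane. This means that $\max_{W_\alpha}\operatorname{Re}z<1+1/(\kappa-1)$. A point $1+re^{i\phi}$ with $r>0$ belongs to $W_\alpha$ if and only if
$$r\sin^2\alpha\le2(\cos\alpha-\cos\phi).$$
The largest value of $r\cos\phi$ is therefore $\frac12\cot^2\alpha$, attained at $\cos\phi=\frac12\cos\alpha$. This proves (b). $\square$

### 5.2 The Optimal Convergence Factor

Let $\mathcal V_k\subset\mathbb C^l$ be the span of *all time levels* of the waveforms $d^{(0)},\mathcal Td^{(0)},\dots,\mathcal T^{k-1}d^{(0)}$. Call $y^{(k)}$ a *$k$-th Krylov iterate* if every time level of $y^{(k)}-y^{(0)}$ lies in $\mathcal V_k$. Equivalently,

$$y^{(k)}=y^{(0)}+\sum_{j<k}(C_j\otimes I)\,\mathcal T^jd^{(0)}$$

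with arbitrary $L\times L$ matrices $C_j$, which may depend on all the data. This class contains Method 4.1, GMRES for $\mathcal T$ in any inner product, and the convolution Chebyshev and convolution Krylov methods for $\mathcal T$.

We need the Bernstein–Walsh inequality [20] in the following form.

**Lemma 5.1.** *Let $0<\alpha'\le\pi$, and let $s_0\ne0$ have argument $\pi-\alpha'$. Every polynomial $p$ of degree at most $k$ satisfies*

$$\sup_{\lambda>0}|p(F(s_0/\lambda))|=\max_{E_{\alpha'}}|p|\ge\rho(\kappa,\alpha')^k\,|p(0)|.$$

*Proof:* The equality follows from the maximum principle on the sector and from $F(1/s)=F(s)$. For the inequality, take $\mu$ and $\rho$ for the angle $\alpha'$. The function
$$p\Big(\frac1{\mu(w)}\Big)\Big(\frac{\rho-w}{1-\rho w}\Big)^k$$
is analytic in the unit disc and equals $\rho^kp(0)$ at $w=0$. As $|w|\to1$, the upper limit of its modulus is at most $\max_{E_{\alpha'}}|p|$. $\square$

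**Theorem 5.2.** *Let $\kappa>1$, $k\ge1$, $\Delta t>0$ and $0<\varepsilon<1$. There are an admissible problem and a number $L_0$ with the following property. For every $L\ge L_0$ there is a real initial error $e^{(0)}\neq0$ such that every $k$-th Krylov iterate satisfies*

$$\|e^{(k)}\|_*\ge(1-\varepsilon)\,\rho(\kappa,\alpha)^k\,\|e^{(0)}\|_*.$$

*The problem can be chosen with $M=I$, $R_0=(B^TA^{-1}B)^{-1}$ and $R_1=(B^TB)^{-1}$.*

*Proof:* We construct an initial error with a component that no $k$-th Krylov iterate can change.

*Step 1: nodes and weights.* The bounded harmonic function $\arg\delta$ is continuous up to the unit circle, except at finitely many zeros of $\delta$. Hence there is $\zeta_0$ with $|\zeta_0|=1$ such that $s_0=\delta(\zeta_0)/\Delta t$ is nonzero and its argument is positive and as close to $\theta$ as we wish. In particular, $\zeta_0$ is not real.

Polynomials of degree at most $k$ form a finite-dimensional space. So the supremum in Lemma 5.1 can be replaced, for all of them at once and up to a factor arbitrarily close to $1$, by a maximum over finitely many distinct points $z_i=F(s_0/\lambda_i)$, $1\le i\le n$. By the Hahn–Banach theorem and the continuity of $\rho$ in the angle, there are $\gamma_i\in\mathbb C$ with

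$$\sum_i\gamma_i=1,\qquad \sum_i\gamma_iz_i^j=0\quad(1\le j\le k),\qquad \Gamma:=\sum_i|\gamma_i|<\frac{\rho(\kappa,\alpha)^{-k}}{1-\varepsilon}. \tag{5.2}$$

Discard the nodes with $\gamma_i=0$. Since the $z_i$ are distinct and nonzero, (5.2) forces $n\ge k+1$.

*Step 2: extension to all frequencies.* Let $Z_i(\zeta)=F(\delta(\zeta)/(\lambda_i\Delta t))$. We claim that there are real polynomials $v_i$ such that

$$v_i(\zeta_0)=\gamma_i,\qquad \sum_iZ_i(\zeta)^jv_i(\zeta)\equiv0\quad(1\le j\le k). \tag{5.3}$$

A real affine polynomial can take any complex value at $\zeta_0$. Choose such polynomials for $i>k$, and solve the $k$ identities for $v_1,\dots,v_k$. The matrix of this system at $\zeta_0$ is the nonsingular matrix $(z_i^j)_{i,j=1}^k$. So the solutions are real rational functions, regular at $\zeta_0$, and by (5.2) they take the values $\gamma_i$ there.

Now multiply all $v_i$ by a real common denominator that does not vanish at $\zeta_0$. Then multiply them by the real affine polynomial that restores their values at $\zeta_0$. This proves the claim.

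*Step 3: the problem and the initial error.* Take the direct sum of the problems (3.4) with parameters $\lambda_i$ and $b_i^2=|s_0+\lambda_i|/|\gamma_i|$. A pressure waveform has components $e_i\in\mathbb C^L$, and

$$(\mathcal Te)_i=Z_i(J)e_i,\qquad \|e\|_*^2=\sum_ib_i^2\|(D+\lambda_i)^{-1/2}e_i\|^2.$$

Let $h=(\zeta_0^{-j})_{j=0}^{L-1}$ and $u=\operatorname{Re}h$, and set $e_i^{(0)}=v_i(J)u$. By (5.3), $\sum_i(\mathcal T^je^{(0)})_i=0$ for $1\le j\le k$. Thus the components of every vector in $\mathcal V_k$ sum to zero. Every $k$-th Krylov iterate therefore satisfies

$$\sum_ie_i^{(k)}=\sum_iv_i(J)u. \tag{5.4}$$

*Step 4: norms.* Let $\varphi$ have real Taylor coefficients and be analytic near the closed unit disc. Its coefficients decay geometrically, so, in the Euclidean norm as $L\to\infty$,
$$\varphi(J)h=\varphi(\zeta_0)h+O(1),\qquad \varphi(J)^Th=\overline{\varphi(\zeta_0)}\,h+O(1).$$
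Since $\zeta_0^2\ne1$, both $\|\varphi(J)u\|^2$ and $\|\varphi(J)^Tu\|^2$ equal $\frac L2|\varphi(\zeta_0)|^2+o(L)$. Together with (5.2)–(5.4), this gives

$$\|e^{(0)}\|_*^2=\frac L2\Gamma+o(L),\qquad u^T\sum_ie_i^{(k)}=\frac L2+o(L).$$

By the Cauchy–Schwarz inequality,

$$\Big|u^T\sum_ie_i^{(k)}\Big|^2\le\|e^{(k)}\|_*^2\sum_ib_i^{-2}\big\|\big((D+\lambda_i)^{1/2}\big)^Tu\big\|^2=\|e^{(k)}\|_*^2\Big(\frac L2\Gamma+o(L)\Big).$$

The remainders do not depend on the iterate. Hence $\|e^{(k)}\|_*/\|e^{(0)}\|_*\ge1/\Gamma-o(1)$, and (5.2) completes the proof. $\square$

Theorems 4.1 and 5.2 show that (1.3) is the optimal factor. In particular, for an A-stable formula no Krylov acceleration improves the worst-case factor of (2.5) with $\tau=2-1/\kappa$.

### 5.3 The Effect of Windowing

On a short window the static factor reappears. To locate the transition, let

$$\mathcal E(k,L)=\inf_p\ \sup\|p(\mathcal T)\|_*.$$

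The infimum is over polynomials of degree at most $k$ with $p(0)=1$, and the supremum is over admissible problems. For $0<r<1$ put $\alpha_r=\pi-\max_{|\zeta|\le r}|\arg\delta(\zeta)|$. Then $\alpha_r\to\pi$ as $r\to0$, and $\alpha_r\to\alpha$ as $r\to1$.

**Theorem 5.3.** *For $0<r<1$ there is a constant $K$, depending only on $r$, $\kappa$ and $\delta$, such that for $k\ge1$*

$$\mathcal E(k,L)\le C(\kappa,\alpha_r)\,r^{1-L}(k+2)^2\rho(\kappa,\alpha_r)^k\qquad\text{for all }L,$$

$$\mathcal E(k,L)\ge\tfrac12\sqrt{1-r^2}\,\rho(\kappa,\alpha_r)^k\qquad\text{for }L\ge Kk.$$

*Moreover, as $k\to\infty$,*

$$\mathcal E(k,L)^{1/k}\to\begin{cases}(\sqrt\kappa-1)/(\sqrt\kappa+1)&\text{if }L/k\to0,\\ \rho(\kappa,\alpha)&\text{if }L/k\to\infty.\end{cases}$$

*Proof:* The upper bound follows from (4.2) with angle $\alpha_r$ and Lemma 2.1(a).

For the lower bound, choose $\zeta_0$ with $|\zeta_0|=r$ and $\arg\delta(\zeta_0)=\pi-\alpha_r$. For the problem (3.4) we have $p(\mathcal T)=\varphi(J)$, where
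$$\varphi(\zeta)=p\big(F(\delta(\zeta)/(\lambda\Delta t))\big)=\sum_n\varphi_n\zeta^n.$$
The first column of $\varphi(J)$ is $(\varphi_n)_{n<L}$, and $(\sum_n|\varphi_n|^2)^{1/2}\le\max_{E_\alpha}|p|$. Split the series at $n=L$ and apply the Cauchy–Schwarz inequality to both parts. This gives

$$\|p(\mathcal T)\|_*\ge\sqrt{1-r^2}\,|\varphi(\zeta_0)|-r^L\max_{E_\alpha}|p|.$$

Bernstein's inequality on an ellipse with foci $1/\kappa$ and $1$ that contains $E_\alpha$ gives a constant $H$ with
$$\max_{E_\alpha}|p|\le H^k\max_{[1/\kappa,1]}|p|\le H^k\max_{E_{\alpha_r}}|p|.$$
Choose $K$ so that $r^KH\le\frac12\sqrt{1-r^2}$. Taking the supremum over $\lambda$ and using Lemma 5.1 proves the lower bound.

Finally, $\|\varphi(J)\|\ge|\varphi_0|$ and Lemma 5.1 give $\mathcal E(k,L)\ge\rho(\kappa,\pi)^k$ for every $L$. The first limit follows from this and the upper bound, by letting $r\to0$. The second follows from Theorem 4.1 and the lower bound, by letting $r\to1$. $\square$

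## 6 Application to the Stokes Equations

### 6.1 Finite Element Discretizations

Let $\Omega$ be a bounded Lipschitz polygon or polyhedron. Let $(V_h,Q_h)$, with pressures of mean zero, be one of the following pairs:

- the Mini element on shape-regular meshes;
- the two-dimensional Taylor–Hood element on shape-regular, quasi-uniform meshes in which no triangle has two boundary edges.

Mardal, Schöberl and Winther [14, Section 4] prove that, for all $q\in Q_h$ and $0<\epsilon\le1$,

$$\sup_{v\in V_h}\frac{(\nabla\cdot v,q)^2}{\|v\|^2+\epsilon^2\|\nabla v\|^2}\ge c_0\inf_{\substack{q=q_1+q_2\\ q_1,q_2\in Q_h}}\big(\|\nabla q_1\|^2+\epsilon^{-2}\|q_2\|^2\big). \tag{6.1}$$

The norms are those of $L^2(\Omega)$, and $c_0>0$ is independent of $h$ and $\epsilon$. Take $R(s)=\nu M_p^{-1}+sK_p^{-1}$, where $M_p$ and $K_p$ are the mass and stiffness matrices on $Q_h$.

**Corollary 6.1.** *For these elements, Assumption 1.1 holds with $\kappa$ independent of $h$ and $\nu$. Under Assumption 2.1, Method 4.1 satisfies*

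$$\nu\Big(\sum_n\|\nabla(\vec u_n^{(k)}-\vec u_n)\|^2\Big)^{1/2}\le\frac{30\,(k+2)^2\rho^k}{c^4(1-\rho)^2}\Big(\sum_n\|p_n^{(0)}-p_n\|^2\Big)^{1/2}$$

*for all $h$, $\nu$, $\Delta t$ and $L$. Here $(\vec u_n,p_n)$ is the fully discrete solution on time level $n$.*

*Proof:* With $\epsilon^2=\nu/\sigma$, the supremum in (6.1) is $\sigma q^TS(\sigma)q$ and the infimum is $\sigma q^TR(\sigma)^{-1}q$. So $S(\sigma)\succeq c_0R(\sigma)^{-1}$ for $\sigma\ge\nu$.

Poincaré's inequality gives $R(\nu)\preceq C_\Omega R(0)$. For $\sigma<\nu$ it follows that
$$S(\sigma)\succeq S(\nu)\succeq c_0C_\Omega^{-1}R(0)^{-1}\succeq c_0C_\Omega^{-1}R(\sigma)^{-1}.$$
The reverse bound $S(\sigma)\preceq R(\sigma)^{-1}$ follows from $|(\nabla\cdot v,q)|\le\|v\|\|\nabla q_1\|+\|\nabla v\|\|q_2\|$.

In the variables of Section 3, $x^{(k)}-x=-(D+A)^{-1}Be^{(k)}$. Assumption 1.1 gives $\|(|s|+A)^{-1/2}BR(|s|)^{1/2}\|\le1$. By (2.1), on $\Sigma_\theta$ we therefore have

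$$\|A^{1/2}(s+A)^{-1}BR(s)^{1/2}\|\le c^{-1},\qquad \|R(s)^{-1/2}R_0^{1/2}\|\le c^{-1/2}.$$

Lemma 2.1 now gives $\|A^{1/2}(x^{(k)}-x)\|\le c^{-1}\|e^{(k)}\|_*$ and $\|e^{(0)}\|_*\le c^{-1/2}\|R_0^{-1/2}e^{(0)}\|$. Combine these with Theorem 4.1. $\square$

Table 1 evaluates the worst-case formulae with the BDF angles from [8]. The deterioration with the order agrees in trend with the experiments in [21], which use a different preconditioner.

**Table 1.** Worst-case quantities for the BDF formulae.

| | static | BDF(1), (2) | BDF(3) | BDF(4) | BDF(5) | BDF(6) |
|---|---|---|---|---|---|---|
| angle $\alpha$ | $180^\circ$ | $90^\circ$ | $86.03^\circ$ | $73.35^\circ$ | $51.84^\circ$ | $17.84^\circ$ |
| exponent $\pi/(2\alpha)$ | 0.5 | 1 | 1.046 | 1.227 | 1.736 | 5.045 |
| threshold for $\kappa$ in (2.5) | none | none | 417 | 23.4 | 4.24 | 1.21 |
| $1-\rho(5,\alpha)$ | 0.618 | 0.200 | 0.177 | 0.109 | 0.026 | $1.9\cdot10^{-6}$ |

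### 6.2 Flow in a Long Channel

Consider (1.1) with $\nu=1$ on $(\mathbb R/\ell\mathbb Z)\times(-1,1)$, with coordinates $(x_1,x_2)$ and without discretization in space. On pressures of mean zero, $S(s)=-\nabla\cdot(s-\Delta)^{-1}\nabla$ and $R(s)=I+s(-\Delta_N)^{-1}$.

**Theorem 6.1.** *Let $\ell\ge2\pi$, $a_1=2\pi/\ell$ and $\Delta t\le1$, and let Assumption 2.1 hold. The best constant in Assumption 1.1 is*

$$\kappa=\frac{2}{1-2a_1/\sinh2a_1}\sim\frac{3\ell^2}{4\pi^2}\qquad(\ell\to\infty).$$

*The waveforms with spatial profile $\cos(a_1x_1)\cosh(a_1x_2)$ form an invariant subspace of $\mathcal T$. On this subspace, in the discrete space-time $L^2$ norm, every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies*

$$\sup_L\|p(\mathcal T)\|\ge(1+C/\kappa)^{-k},$$

*where $C$ depends only on the multistep formula.*

*Proof:* For a pressure $q$ we have $(s-\Delta)S(s)q=-\Delta q$, so $T(s)q-q$ is harmonic. On functions of $x_2$ alone, $T(s)=I$. In each other Fourier mode, eigenvalues different from $1$ must therefore come from $e^{\pm iax_1}\cosh ax_2$ and $e^{\pm iax_1}\sinh ax_2$, where $a\in a_1\mathbb N$.

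Put $m=\sqrt{a^2+s}$ and omit the factor $e^{\pm iax_1}$. Solving the two-point boundary value problems gives

$$S(s)\cosh ax_2=\frac as\Big(\frac{m\sinh a}{\sinh m}-\frac{a\cosh a}{\cosh m}\Big)\cosh mx_2,\qquad R(s)\cosh mx_2=\frac{m\sinh m}{a\sinh a}\cosh ax_2.$$

The same identities hold with $\sinh$ and $\cosh$ interchanged. So the eigenvalues are

$$z_a^\pm(s)=\frac{m^2}{m^2-a^2}\Big(1-\frac{\phi_\pm(m)}{\phi_\pm(a)}\Big),\qquad \phi_+(m)=\frac{\tanh m}m,\quad \phi_-(m)=\frac{\coth m}m.$$

Both functions $\phi_\pm$ have partial fraction expansions $\sum_{n\ge0}w_n/(m^2+\omega_n^2)$ with $w_n>0$. For $\phi_+$ one has $w_n=2$ and $\omega_n=(n+\frac12)\pi$. Hence

$$z_a^\pm(s)=\sum_n\pi_n\frac{s+a^2}{s+a^2+\omega_n^2},\qquad \pi_n=\frac{w_n}{(a^2+\omega_n^2)\phi_\pm(a)},\qquad\sum_n\pi_n=1.$$

On $s\ge0$ these eigenvalues increase from $\frac12(1\mp2a/\sinh2a)$ to $1$. This gives the value of $\kappa$.

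Since $\delta(1)=0$ and $\delta'(1)=-1$, the image of the unit disc under $\delta$ contains an open disc with diameter $(0,d)$ for some $d>0$. The same disc lies in the image under $\delta/\Delta t$.

For $0<a\le1$, the functions $z_a^+$ are analytic and uniformly bounded on $|s|<2$, and their derivatives at $0$ have a positive lower bound. They are therefore univalent on a fixed neighbourhood of $0$, with uniform bounds on the derivatives of their inverses. It follows that the range of $z_{a_1}^+(\delta(\zeta)/\Delta t)$ contains a disc with diameter $(1/\kappa,1/\kappa+d')$, where $d'>0$ depends only on $d$.

By the maximum principle outside this disc, the supremum of $|p|$ on it is at least $\big(d'/(d'+2/\kappa)\big)^k$. Now apply (2.3). $\square$

On long windows in such a channel, any fixed polynomial acceleration thus needs at least a constant times $\ell^2$ sweeps to halve every error. For a single time step, Chebyshev acceleration halves the energy norm of the error in $O(\ell)$ iterations.

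## 7 Concluding Remarks

The static condition number $\kappa$ and the stability angle $\alpha$ determine the best window-independent factor (1.3) of accelerated Uzawa waveform relaxation on the admissible class. Method 4.1 attains this factor. For the elements of Section 6.1, its convergence is uniform in the mesh size, the viscosity, the stepsize and the window length. Krylov acceleration, as proposed in [21], cannot restore the static factor for this iteration on long windows in the worst case, even with convolution coefficients.

A particular discretization may converge faster than (1.3). The lower bounds do not cover methods that use adjoint sweeps, coarse spaces or several different preconditioners. Inexact velocity solves and the Oseen equations are not treated here.
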